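# A critical order for higher-order Laplacian dynamics on lattice hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order Laplacian dynamics on a connected $k$-uniform hypergraph take every positive initial state to a positive consensus value. How small can this value be, and how long can agreement take? We answer both questions for undirected, translation-invariant, finite-range hypergraphs on a $d$-dimensional torus with $n$ agents, under a condition that lets opinions spread in every direction. Order four turns out to be critical. Suppose that a fixed seed of agents starts at $1$ and the others start in $(0,1]$. The worst-case consensus value is then $n^{-2+o(1)}$ for $k=3$, $\exp(-(\frac1{4d}+o(1))\log^2n)$ for $k=4$, and $\exp(-\Theta(n^{(1-4/k)/d}))$ for $k\ge5$. The worst-case consensus time is superpolynomial exactly when $k\ge4$. On a ring with $k\ge4$, an arc of $o(n)$ nearly neutral agents can erase an otherwise unanimous opinion. The threshold length is $n/\log n$ for $k=4$ and $n^{4/k}$ for $k\ge5$. The results carry over to structurally balanced signings of even order. For the interaction function $x^\beta$ with $\beta>1/(k-1)$, the transition occurs at $\beta(k-2)=2$.

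## I. Introduction

Linear consensus on an undirected graph is well understood quantitatively. The agents converge to the mean of their initial states, so $o(n)$ agents with bounded opinions have a negligible effect. On an unweighted connected graph, the time needed is polynomial in $n$. Altafini's gauge transformation [1] transfers these facts to structurally balanced signed graphs.

Cui, Zhang, Jiang, Jardón-Kojakhmetov and Ming Cao [2] studied the hypergraph counterpart $\dot x=-Lx^{k-1}$, where $L$ is a Laplacian tensor [3]. Building on Metzler tensor systems [4], they proved that positive initial states reach a common value $\alpha>0$ when the adjacency tensor is irreducible. They deduced bipartite consensus on structurally balanced hypergraphs of even order, and they also allowed nonlinear interaction functions. They concluded that, inside the appropriate orthant, hypergraphs behave much like graphs. Their results do not estimate $\alpha$ or the consensus time in terms of $n$.

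Related quantitative work concerns other models. A shift of the consensus value away from the mean was observed for three-body averaging in [5] and analyzed in [6]. The tensor dynamics of [7], [8] conserve the sum of the states, which the dynamics of [2] do not. We know of no earlier asymptotic estimate, as the network grows, for the consensus value of the model in [2].

This paper makes three contributions. First, we determine the worst-case consensus value and time on lattice hypergraphs satisfying Assumption 1 below, when a fixed seed starts at $1$ and the other agents start in $(0,1]$ (Theorem 1). Second, on a ring, we find the length at which an arc of nearly neutral agents begins to affect the outcome (Theorem 2). The table shows both results, with the classical case $k=2$ for comparison.

| Order | Worst consensus value | Worst consensus time | Critical arc length ($d=1$) |
|---|---|---|---|
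| $k=2$ | $\Theta(n^{-1})$ | polynomial | $n$ |
| $k=3$ | $n^{-2+o(1)}$ | polynomial | $n$ |
| $k=4$ | $\exp(-(\frac1{4d}+o(1))\log^2n)$ | $\exp((\frac1{2d}+o(1))\log^2n)$ | $n/\log n$ |
| $k\ge5$ | $\exp(-\Theta(n^{(1-4/k)/d}))$ | $\exp(\Theta(n^{(1-4/k)/d}))$ | $n^{4/k}$ |

Our class contains irreducible tensors of bounded degree. Hence, for $k\ge4$, the convergence theorems of [2] admit no polynomial bounds that are uniform over these initial states. Third, we treat signed hypergraphs and power interaction functions, and we identify the powers for which polynomial bounds return.

The mechanism is as follows. For slowly varying states, $v=x^{k/2}$ formally satisfies $v_t=v^p\Delta v$ with $p=2-4/k$. For $0<p<1$ this is a form of the porous medium equation, whose fronts advance [9]. For $p\ge1$ the support of a solution does not expand [10], [11], [12]. From order four on, an opinion therefore invades a neutral region only because the network is discrete, and the opinion decays while it does so.

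We measure this lattice effect with matching upper and lower barriers. The comparison method, and the use of travelling waves and Barenblatt-type profiles as barriers, are classical [9], [13]. No result on partial differential equations is used in the proofs.

*Notation:* Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on parameters already fixed, but never on $n$, on the arc length $m$, or on the barrier radius $R$. We write $a\asymp b$ if $ca\le b\le Ca$, and $a\sim b$ if $a/b\to1$.

## II. Preliminaries on lattice hypergraphs

Fix $k\ge3$ and $d\ge1$. Let $A$ be a nonnegative supersymmetric tensor of order $k$, indexed by $\mathbb Z^d$ and invariant under translations. For $s=(s_2,\dots,s_k)$ write $A_s=A_{0s_2\cdots s_k}$, and suppose that only finitely many $A_s$ are nonzero. For large $\ell$, the tensor $A$ induces a hypergraph on $(\mathbb Z/\ell\mathbb Z)^d$ with $n=\ell^d$ nodes. We call it a *lattice hypergraph*.

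**Assumption 1.** The vectors $s_j$ with $A_s>0$ generate $\mathbb Z^d$. For every nonzero $\xi\in\mathbb R^d$, some $s$ with $A_s>0$ satisfies $\xi\cdot s_j>0$ for all $j=2,\dots,k$.

In the language of bootstrap percolation [14], the second condition says that there is no stable direction.

**Example 1.** Call $k$ consecutive nodes along a coordinate axis a *window*. Both of the following satisfy Assumption 1.

(a) The windows are the hyperedges, with the weights $1/(k-1)!$ of [3]. For $d=1$ this is the tight cycle.

(b) An all-one tensor is placed on every window, and these tensors are added. Then $A_{ij\cdots j}>0$ for adjacent $i,j$, so the tensor is irreducible as required in [2].

Let $D=\sum_sA_s$. We use the Laplacian dynamics of [2, Sec. VI] with interaction function $f(x)=x^\beta$:
$$
\dot x_i=\sum_sA_s\prod_{j=2}^kx_{i+s_j}^\beta-Dx_i^{\beta(k-1)},\qquad x(0)>0. \tag{1}
$$
The case $\beta=1$ is $\dot x=-Lx^{k-1}$. Throughout, Assumption 1 holds and $\beta>1/(k-1)$. Put
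$$
\gamma=\frac{\beta k}2,\qquad \nu=\beta(k-1)-1,\qquad p=\frac\nu\gamma,\qquad v_i=x_i^\gamma .
$$
Then $0<p<2-2/k$, and $p-1$ has the sign of $\beta(k-2)-2$.

Let $T$ be the first time at which $\max_ix_i\le2\min_ix_i$. Since Example 1(a) is not irreducible in the sense of [2], we include a proof of convergence.

**Lemma 1.** *Along (1), $\min_ix_i$ is nondecreasing, $\max_ix_i$ is nonincreasing, and both tend to the same value $\alpha>0$. If $\max_ix_i(0)=1$, then*
$$
c\alpha^{-\nu}-C\le T\le Cn^2\alpha^{-\nu}. \tag{2}
$$

*Proof.* The monotonicity is immediate from (1). Let $U=\frac1n\sum_ix_i^{1+\beta}$. Supersymmetry gives
$$
\dot U=-\frac{1+\beta}n\sum_{i_1,\dots,i_k}A_{i_1\cdots i_k}\Big(\frac1k\sum_jv_{i_j}^2-\prod_jv_{i_j}^{2/k}\Big).
$$
Each bracket is at least $(v_{i_1}-v_{i_2})^2/k$. To see this, replace both $v_{i_1}^2$ and $v_{i_2}^2$ by $v_{i_1}v_{i_2}$ and apply the AM–GM inequality. Cauchy–Schwarz along a path between extreme nodes now gives
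$$
\dot U\le-cn^{-2}(\max v-\min v)^2 .
$$
Hence the monotone gap $\max v-\min v$ tends to zero.

For $t<T$ the same inequality yields $\dot U\le-cn^{-2}U^{1+\nu/(1+\beta)}$. Integrating and using $U\ge\alpha^{1+\beta}$ proves the upper bound in (2). Finally, $\dot x_i\ge-Dx_i^{1+\nu}$ gives $(1+\nu DT)^{-1/\nu}\le\max x(T)\le2\alpha$. ∎

We next normalize space and time. Put $s_1=0$, $\bar s=\frac1k\sum_js_j$ and $Q=\sum_sA_ss_2s_2^\top$. The matrix $Q$ is positive definite by Assumption 1. Apply to the lattice a linear map of determinant one such that $\frac{k-1}kQ=\tau\,\mathrm{Id}$ for some $\tau>0$. For $d=1$ this map is the identity. All distances refer to these coordinates, and $r\ge1$ bounds every $|s_j|$ with $A_s>0$.

By supersymmetry and translation invariance, $s_j-s_l$ has the same distribution as $s_2$ under the weights $A_s$ whenever $j\ne l$. Polarization then gives
$$
\sum_sA_s\bar s=0,\qquad 2\sum_sA_s\bar s\bar s^\top=\frac1k\sum_sA_s\sum_js_js_j^\top=\tau\,\mathrm{Id}. \tag{3}
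$$
After rescaling time by the constant $\gamma\tau$, system (1) becomes
$$
\dot v_i=v_i^{1+p}N_i(v),\qquad N_i(v)=\frac1\tau\sum_sA_s\Big(\prod_{j=2}^k\Big(\frac{v_{i+s_j}}{v_i}\Big)^{2/k}-1\Big). \tag{4}
$$

**Lemma 2.** *Let $w=e^u$ and $0<\eta\le1$. Suppose that $|\nabla^ju|\le C_0\eta^j$ for $j=1,2,3$ on the ball of radius $r$ around node $i$. Then*
$$
N_i(w)=(\Delta w/w)(i)+O(\eta^3),
$$
*with a constant depending only on $C_0$ and $A$.*

*Proof.* We have $N_i=\tau^{-1}\sum_sA_s(e^{\psi_s}-1)$, where
$$
\psi_s=\frac2k\sum_j(u_{i+s_j}-u_i)=2\bar s\cdot\nabla u+\frac1k\sum_js_j^\top\nabla^2u\,s_j+O(\eta^3).
$$
Expanding the exponential and using (3) gives $\Delta u+|\nabla u|^2+O(\eta^3)$. ∎

**Lemma 3.** *Let $v$ solve (4) with $0<v(0)\le1$. Let $w(t)\ge0$ be continuous, and continuously differentiable where it is positive.*

1. *If $w(0)\le v(0)$ and $\dot w_i<w_i^{1+p}N_i(w)$ whenever $w_i>0$, then $w(t)\le v(t)$. This also holds on $\mathbb Z^d$, with $v$ extended periodically, if $w$ is supported in a finite set.*
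2. *If $w>0$, $w(0)\ge v(0)$, and $\dot w_i>w_i^{1+p}N_i(w)$ whenever $w_i\le1$, then $w(t)\ge v(t)$.*
3. *The sum $\sum_iv_i^{-p}$ is nonincreasing.*

*Proof.* The function $N_i$ is nondecreasing in every coordinate other than the $i$th. In part 1, if $w\le v$ and $w_i=v_i$ at some time, then $\dot w_i<\dot v_i$. Only finitely many nodes are involved, so the ordering persists. Part 2 is proved in the same way, since $v\le1$ permits contact only where $w_i\le1$. For part 3, the derivative is $-p\sum_iN_i$. It is nonpositive because $e^\psi-1\ge\psi$ and each $\psi_s$ sums to zero over the torus. ∎

## III. Upper and lower barriers

Our barriers are bumps with a growing radius $R$ and a decaying amplitude $M$. The relative loss of amplitude per unit of radius will be proportional to
$$
\mu(R)=\begin{cases}\big(\frac1p+\frac d{1-p}\big)R^{-1},&p<1,\\[2pt] dR^{-1}\log R,&p=1,\\[2pt] R^{p-2},&p>1.\end{cases}
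$$
We begin with the profile of the front.

**Lemma 4.** *Let $K\ge1$, $\Lambda\ge0$ and $g(u)=\Lambda+\int_0^u(K+t)^{-p}dt$. Let $P>0$ solve $P'=g(P)$, and put $\lambda=P'/P$. Then*
$$
\frac{P^pP''}{P'}=\Big(\frac P{K+P}\Big)^p,\qquad-\lambda^2\le\lambda'\le0,\qquad|\lambda''|\le4\lambda^3. \tag{5}
$$
*As $z\to\infty$,*
$$
\begin{array}{lll}P(z)^p\sim pz/(1-p),&1/\lambda\sim pz&\text{if }p<1,\\ P(z)\sim z\log z,&1/\lambda\sim z&\text{if }p=1,\\ P(z)\sim g(\infty)z,&1/\lambda\sim z&\text{if }p>1.\end{array} \tag{6}
$$

*Proof.* We have $P''=g'(P)P'$ and $\lambda'=\lambda(g'(P)-\lambda)$. Concavity gives $0<g'(P)\le g(P)/P=\lambda$. Also $P|g''(P)|\le2g'(P)$, and one more differentiation completes the proof of (5). As $u\to\infty$, the function $g(u)$ is asymptotic to $u^{1-p}/(1-p)$, $\log u$ or $g(\infty)$ in the three cases. Integrating $dP/g(P)=dz$ gives (6). ∎

Let $H$ be any smooth positive function on $[1,\infty)$ with $\lambda=H'/H>0$ that satisfies (6) in place of $P$. Then
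$$
\mu(R)\asymp R^{-2}H(R/2)^p. \tag{7}
$$
Moreover, if $p\le1$, $\varepsilon>0$ and $R$ is large, then for $1\le z\le R/2$,
$$
(1-\varepsilon)\frac{\mu(R)}{\lambda(z)}-\varepsilon\le\frac{z+dH(z)^p}R\le(1+\varepsilon)\frac{\mu(R)}{\lambda(z)}+\varepsilon. \tag{8}
$$
Indeed, for $p<1$ the ratio of $(z+dH^p)/R$ to $\mu/\lambda$ tends to one as $z\to\infty$, and both quantities tend to zero for bounded $z$. For $p=1$ the ratio tends to one uniformly on $z\ge R/\log^2R$, and both quantities tend to zero uniformly for smaller $z$.

Both barriers have the form
$$
w_i=MH(z_i),\qquad\dot R=bM^p,\qquad\dot M=-a\mu(R)M^{1+p}. \tag{9}
$$
Here $a,b>0$ are constants, and $z_i$ depends on $R$ and on the distance $\rho$ from $i$ to a fixed centre. With $\chi=a/b$, any larger radius is reached in finite time, and
$$
M(R_2)=M(R_1)\exp\Big(-\chi\int_{R_1}^{R_2}\mu\Big). \tag{10}
$$
The sign of $\dot w_i-w_i^{1+p}N_i(w)$ is that of $J_0-J$, where
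$$
J_0=b\,\partial_Rz-\frac{a\mu(R)}\lambda,\qquad J=\frac{H^pN_i(w)}\lambda .
$$
We write $y=(1-\rho^2/R^2)/2$. The function $z=Ry$ satisfies
$$
|\nabla z|^2=1-2y,\qquad\nabla^2z=-\mathrm{Id}/R,\qquad\partial_Rz=1-y. \tag{11}
$$

For the upper barrier, set $\phi(y)=y$ if $p\le1$ and $\phi(y)=y-y^{3-p}/4$ if $p>1$. Define
$$
z=R\phi(y)\ \text{ for }\rho\le R,\qquad z=R-\rho\ \text{ for }\rho\ge R. \tag{12}
$$
On $[0,1/2]$ we have $3y/4\le\phi\le y$ and $1/2\le\phi'\le1$. It follows that $z$ is $C^1$, is 1-Lipschitz in $\rho$, and satisfies $\partial_Rz\ge1/4$. Also
$$
\tfrac38(R-\rho)\le z\le R-\rho\qquad\text{for }\rho\le R. \tag{13}
$$
Let $R_{\max}\asymp\ell$ be half the shortest period of the torus. For $d=1$ it equals $n/2$.

**Proposition 1 (upper barrier).** *Let $0<\varepsilon\le1/10$. There are constants $a,b,R_0$ and a positive increasing function $H$ on $\mathbb R$ satisfying (6) such that (9) and (12) give $J_0>J$ at every node whenever $R_0\le R\le R_{\max}$. If $p\le1$, one can take $\chi=(1-\varepsilon)/(1+6\varepsilon)$.*

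*Proof.* Let $H$ be the profile of Lemma 4 with $\Lambda=0$ and $K^p\ge2r$. Translate it so that $H(3r)=h_0$, where $h_0\le1$ is a small constant. Then $\lambda\le K^{-p}$ everywhere, and $\lambda\ge g'(H)\ge K^{-p}/4$ for $z\le3r$. We will take $b\ge1$.

*Outer nodes: $\rho\ge R-3r$.* The function $\log w$ is $K^{-p}$-Lipschitz, so $N_i\le CK^{-p}\le4C\lambda$. Hence $J\le4Ch_0^p\le1/8$ for small $h_0$. On the other hand, $J_0\ge1/4-4aK^p\mu(R)>1/8$ for large $R$.

*Inner nodes: $\rho<R-3r$.* Here $z\ge1$. By (5), $0\le(1/\lambda)'\le1$. Thus $\lambda$ stays within a factor two of its value at the node on the surrounding ball of radius $r$. Also $1/\lambda\le4K^p+z\le R$ for large $R$.

If $p\le1$, then $|\nabla^2z|\le C\lambda$ and $\nabla^3z=0$. By (5) and the chain rule, Lemma 2 applies with $\eta=\lambda$ and with $C_0$ independent of $K$. If $p>1$, fix $K$. Then $|\nabla^jz|\le Cz^{1-j}\le C\lambda^{j-1}$ for $j=2,3$, so Lemma 2 applies again. In both cases (5) yields
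$$
J\le|\nabla z|^2+H^p\Delta z+CH^p\lambda^2 .
$$
Writing $H=Ku$, we have
$$
H^p\lambda^2=K^{-p}u^{p-2}\Big(\int_0^u(1+t)^{-p}dt\Big)^2\le CK^{-p}.
$$

For $p\le1$, choose $K$ so large that $J\le1-2y-dH^p/R+\varepsilon$. Take $b=1+6\varepsilon$ and $a=1-\varepsilon$. Then (8) and (11) give $J_0\ge1-2y-dH^p/R+2\varepsilon>J$.

For $p>1$,
$$
\Delta z=R^{-1}\big[(1-2y)\phi''-d\phi'\big]\le-cR^{-1}y^{1-p}.
$$
The first term in the bracket gives this bound for $y\le1/4$, and the second gives it for $y\ge1/4$. Since $H\asymp1/\lambda\asymp z\asymp Ry$, we obtain $J\le C-c\mu(R)/\lambda$. Take $a=c$ and $b>\max\{1,4C\}$. ∎

For the lower barrier, Lemma 2 is not available at the edge of the support. There we use the discrete structure directly.

**Proposition 2 (lower barrier).** *Let $0<\varepsilon\le1/10$. There are constants $a,b,R_0$ and a continuous function $H$ with the following properties. It vanishes on $(-\infty,0]$, is smooth and increasing on $(0,\infty)$, and satisfies (6). For $z=Ry$, any centre in $\mathbb R^d$ and $R\ge R_0$, the barrier (9) has $J_0<J$ at every lattice node with $z>0$. If $p\le1$, one can take $\chi=(1+\varepsilon)/(1-8\varepsilon)$.*

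*Proof.* Let $P$ be the profile of Lemma 4 with $K=1$, $\Lambda\ge1$ and $P(0)=0$. Write $\lambda_P=P'/P$. Then $P\ge\Lambda z$. Moreover, $(1/\lambda_P)'=1-Pg'(P)/g(P)$ lies in $[c,1]$ uniformly in $\Lambda\ge1$, so $1\le z\lambda_P\le C$.

For $z>0$ put
$$
E=e^{-B/\sqrt z},\qquad H=EP,\qquad\omega=\frac B{2\sqrt z},\qquad\lambda=\frac{H'}H=\lambda_P+\frac\omega z .
$$
The function $H$ satisfies (6). We choose large constants in the order $z_0\ge2r$, $\omega_0$, $B$, $z_1$, $\Lambda$, $R_0$. Until $\Lambda$ is fixed, the constants $c,C$ are independent of $B$ and $\Lambda$ unless a dependence is displayed.

By Assumption 1 and compactness, there is $\delta>0$ such that every unit vector $\xi$ admits an $s$ with
$$
A_s>0,\qquad\xi\cdot s_j\ge3\delta\quad(j=2,\dots,k). \tag{14}
$$
In the first two zones below, $z$ is bounded independently of $R$. We may therefore assume $|\nabla z|\ge1/2$ there.

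*Zone 1: $0<z\le z_0$.* Apply (14) in the direction of $\nabla z$. For large $R$, all the nodes $i+s_j$ with $j\ge2$ have $z$-value at least $z+\delta$. Hence
$$
N_i\ge c\Gamma^{2-2/k}-C,\qquad\Gamma=\frac{H(z+\delta)}{H(z)}\ge\frac{E(z+\delta)}{E(z)} .
$$
For large $B$, the ratio $\Gamma$ is large uniformly on $(0,z_0]$, so the term $-C$ can be absorbed. Thus
$$
J\ge cH(z+\delta)^p\,\Gamma^{2-2/k-p}/\lambda .
$$
Here $2-2/k-p>0$, $H(z+\delta)\ge\Lambda\delta E(\delta)$, $\Gamma\ge E(\delta)e^{B/\sqrt z}$ and $\lambda\le C(B)z^{-3/2}$. Therefore $J\ge c(B)\Lambda^p$.

*Zone 2: $z\ge z_0$ and $\omega\ge\omega_0$.* On the ball of radius $r$ around the node, $|\nabla^2\log w|\le C\lambda/z$. The exponents from the proof of Lemma 2 therefore satisfy
$$
\psi_s=2\lambda\,\bar s\cdot\nabla z+O(\lambda/z).
$$
By (3), $\sum_sA_s\psi_s\ge-C\lambda/z$. By (14), some $s$ with $A_s>0$ has $\psi_s\ge c\lambda$, provided $z_0$ is large. Since $e^\psi-1\ge\psi+\frac12\max(\psi,0)^2$, we get $N_i\ge c\lambda^2-C\lambda/z$. As $z\lambda\ge\omega_0$, a large $\omega_0$ makes this at least $c\lambda^2/2$. In this zone $z$ lies in a compact interval depending on $B$, so again $J\ge c(B)\Lambda^p$.

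*Zone 3: $z\ge z_0$ and $\omega\le\omega_0$.* Now $\lambda\asymp1/z$, and Lemma 2 applies with $\eta=1/z$. Since $\lambda_P\ge1/z$,
$$
\frac{H''}H=\frac{P''}P+\frac{2\lambda_P\omega}z+\frac{\omega^2-3\omega/2}{z^2}\ge\frac{P''}P+\frac B{4z^{5/2}} .
$$
Consequently
$$
N_i\ge(1-2y)\frac{P''}P-\frac{d\lambda}R+\Big[\frac{(1-2y)B}{4z^{5/2}}-\frac C{z^3}\Big]. \tag{15}
$$
For large $B$, the bracket is at least $z^{-5/2}$ when $y\le1/4$. When $y\ge1/4$, its contribution to $J$ is at least $-CH^pz^{-2}$. For fixed $\Lambda$, this tends to zero as $R\to\infty$.

*Choice of the remaining constants.* By (5),
$$
\frac{H^pP''}{P\lambda}=E^p\Big(\frac P{1+P}\Big)^p\frac{\lambda_P}\lambda\ge\frac{E^p}{1+\omega}\Big(\frac z{1+z}\Big)^p .
$$
Choose $z_1$, independently of $\Lambda$, so that every $z\ge z_1$ lies in Zone 3 and makes the right side at least $1-\varepsilon$.

For $z\le z_1$, the three zones give $J\ge c(B,z_1)\Lambda^p-dH^p/R$. Fix $\Lambda$ so that this is at least $1$ for large $R$. With $b=1-8\varepsilon$, we then have $J_0<1\le J$.

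For $z\ge z_1$ and large $R$, (15) gives $J\ge1-2y-dH^p/R-2\varepsilon$. Choose $a$ so that
$$
a\mu(R)/\lambda\ge y+dH^p/R-\varepsilon .
$$
For $p\le1$, (8) allows $a=1+\varepsilon$. For $p>1$, a large constant $a$ suffices by (6). Then $J_0\le1-2y-dH^p/R-3\varepsilon<J$. ∎

## IV. Consensus value and consensus time on a signless lattice hypergraph

**Definition 1.** A finite set $\mathcal B\subset\mathbb Z^d$ is a *seed* if every node can be reached from $\mathcal B$ by repeating the following step: add $i$ if $i+s_2,\dots,i+s_k$ are already present for some $s$ with $A_s>0$.

By (14), every sufficiently large ball is a seed. On the tight cycle, $k-1$ consecutive nodes form a seed. In Example 1(b), a single node does.

Fix a seed, and consider the initial states in $(0,1]^n$ that equal $1$ on it. Let $\alpha_n$ be the infimum of their consensus values, and let $T_n$ be the supremum of their times $T$.

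**Theorem 1.** *Consider (1) under Assumption 1, with $\beta>1/(k-1)$ and a fixed seed. As $n\to\infty$:*

1. *If $\beta(k-2)<2$, then $\alpha_n=n^{-1/q+o(1)}$ with $q=1-\beta(k-2)/2$, and $T_n\le n^C$.*
2. *If $\beta(k-2)=2$, then $\log(1/\alpha_n)\sim(\log n)^2/(\beta kd)$.*
3. *If $\beta(k-2)>2$, then $\log(1/\alpha_n)\asymp n^{(p-1)/d}$.*

*In cases 2 and 3, $\log T_n\sim\nu\log(1/\alpha_n)$.*

*Proof.* Subscripts $+$ and $-$ refer to Propositions 1 and 2, respectively.

Start the upper barrier at a fixed radius $R_0$ large enough to contain the seed, with $M=1/H_+(0)$. Then $v(0)=\min\{1,w(0)\}$ is an admissible initial state. Run the barrier until $R=R_{\max}$. Lemmas 1 and 3, together with (10), give
$$
\gamma\log\alpha_n\le-\chi_+\int_{R_0}^{R_{\max}}\mu+\log H_+(R_{\max})+C. \tag{16}
$$

Now take any admissible initial state and extend it periodically. Every fixed node $i$ satisfies $x_i(t)\ge\underline x_i(t)$ for $t>0$, where $\underline x_i$ is positive, continuous, and independent of $n$ and of the initial state. For seed nodes this follows from $\dot x_i\ge-Dx_i^{1+\nu}$. For the other nodes it follows by induction along Definition 1, using
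$$
\dot x_i\ge A_s\prod_{j=2}^k\underline x_{i+s_j}^\beta-Dx_i^{1+\nu}.
$$
Hence $v(1)\ge c$ on the ball of radius $R_0$.

Place the lower barrier below $v(1)$ on this ball. Run it until $R=C\ell$, with $C$ so large that the ball of radius $R/2$ covers the torus. On that ball $z\ge R/4$, so
$$
\gamma\log\alpha_n\ge-\chi_-\int_{R_0}^{C\ell}\mu+\log H_-(C\ell/4)-C. \tag{17}
$$

For $p<1$, both integrals equal $(\frac1p+\frac d{1-p})\log\ell+O(1)$, and both profile terms equal $\frac1p\log\ell+O(1)$. For $p=1$, both integrals are asymptotic to $\frac d2\log^2\ell$, and the profile terms are $O(\log\ell)$. In these two cases $\chi_\pm\to1$ as $\varepsilon\to0$. Since $n=\ell^d$ and $q=\gamma(1-p)$, the formulas in cases 1 and 2 follow.

For $p>1$, both integrals have order $\ell^{p-1}$, which proves case 3. The claims about $T_n$ follow from (2). ∎

## V. A nearly neutral minority on a ring

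Let $d=1$, and let $\mathcal I$ be an arc of $m$ consecutive nodes, where $1\le m\le n/2$. Let $\alpha_{n,m}$ be the infimum of the consensus values of initial states in $(0,1]^n$ that equal $1$ outside $\mathcal I$. For linear consensus on an undirected graph, the corresponding value is $1-m/n$.

We first estimate the cost of filling the arc.

**Lemma 5.** *Let $R$ be sufficiently large, with $m/2\le R\le(n-m)/2$. Put $S=R$ if $p<1$ and $S=R^{1-p/2}$ if $p\ge1$, and let*
$$
R'=R+\frac m2+S,\qquad h=\exp\Big(-\chi_-\int_R^{R'}\mu\Big).
$$
*For every initial state as above, $\min_iv_i\ge ch$ at some time $t\le CR^2h^{-p}$.*

*Proof.* Measure positions from the midpoint of $\mathcal I$. For a node at position $i\in[0,n/2]$, centre a lower barrier at $\max\{i,R+m/2\}$, with radius $R$ and $M=1/H(R/2)$. It lies below the periodic extension of $v(0)$. Negative positions are treated symmetrically.

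By (7), (9) and (10), these barriers reach radius $R'\le3R$ at a time at most $CR^2h^{-p}$. At that time
$$
v_i\ge h\,\frac{H(\min\{R',|i|+S\}/2)}{H(R/2)} .
$$
For $p<1$ this proves the lemma. For $p\ge1$, it gives by (6)
$$
v_i\ge ch\min\{1,(|i|+S)/R\}. \tag{18}
$$
When $p=1$, this step uses $S=\sqrt R$.

To fill the remaining dip, we use the $n$-periodic barrier
$$
w_i=MW(i),\qquad W(i)=\sqrt{\kappa^2+\sin^2(\theta i)},\qquad\theta=\frac{\pi\lfloor n/R\rfloor}n\asymp\frac1R .
$$
It starts with $\kappa=R^{-p/2}$ and $M=c'h$. For small $c'$, it lies below $v$ by (18). While $\kappa\le1$, let
$$
\dot\kappa=\tfrac12\theta^2M^p\kappa^{p/(4-p)},\qquad\dot M=-4\theta^2M^{1+p}.
$$

Direct differentiation gives
$$
\frac{W''}W=\theta^2\Big(\frac{\kappa^2(1+\kappa^2)}{W^4}-1\Big),\qquad|(\log W)^{(j)}|\le C\Big(\frac\theta W\Big)^j\quad(j=1,2,3).
$$
Also, $W$ is $\theta$-Lipschitz and $\theta/W\le\pi R^{p/2-1}\to0$. Lemma 2 therefore applies with $\eta=\theta/W$. Writing $Z=\kappa^2W^{p-4}$, we obtain
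$$
W^pN_i\ge\theta^2\big(Z-2-C\theta W^{p-3}\big).
$$
The error term satisfies
$$
\theta W^{p-3}=\theta\,(Z/\kappa^2)^{\frac{3-p}{4-p}}\le\pi R^{-\frac{(2-p)^2}{4-p}}(Z+1).
$$
Thus $W^pN_i\ge\theta^2(Z/2-3)$ for large $R$. On the other hand,
$$
\frac{\dot w_i}{w_i}=\theta^2M^p\Big(\tfrac12Z^{\frac2{4-p}}-4\Big)<\theta^2M^p(Z/2-3).
$$
Lemma 3 shows that $w$ stays below $v$.

Finally, $d\log M/d\kappa=-8\kappa^{-p/(4-p)}$ is integrable on $(0,1)$, because $p<2$. Hence $\kappa$ reaches $1$ within time $CR^2h^{-p}$, and $M\ge ch$ at that time. ∎

**Theorem 2.** *Consider (1) with $d=1$ under Assumption 1, with $\beta>1/(k-1)$. Define*
$$
m_*=n\ \ (p<1),\qquad m_*=n/\log n\ \ (p=1),\qquad m_*=n^{2-p}\ \ (p>1).
$$

1. *If $m/m_*\to0$, then $\alpha_{n,m}\to1$.*
2. *For large $n$ and all $1\le m\le n/2$,*
$$
ce^{-Cm/m_*}\le\alpha_{n,m}\le Ce^{-cm/m_*}.
$$
3. *If $p=1$ and $m/n\to\vartheta\in(0,1/2]$, then $\alpha_{n,m}=n^{\gamma^{-1}\log(1-\vartheta)+o(1)}$.*

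*Proof.* *Part 1.* Choose $R\to\infty$ with $R=o(n)$ and $m\le1/\mu(R)$. Lemma 5 gives $\min v\ge c$ at a time $t_1\le CR^2$.

Put $R_2=\sqrt{Rn}$. At each node at distance at least $R_2$ from $\mathcal I$, centre a lower barrier of initial radius $R_2$ and height $1$. By (7), its amplitude satisfies $-\dot M/M\le CR_2^{-2}$. These nodes therefore have
$$
v_i(t_1)\ge\exp(-CR^2/R_2^2)=1-o(1).
$$
Only $o(n)$ nodes remain, so $\frac1n\sum_iv_i(t_1)^{-p}=1+o(1)$. Part 3 of Lemma 3 now gives $\alpha_{n,m}\to1$.

*Lower bounds in parts 2 and 3.* Lemma 5 with $R=(n-m)/2$ gives
$$
\alpha_{n,m}^\gamma\ge c\exp\Big(-\chi_-\int_{(n-m)/2}^{n/2+S}\mu\Big). \tag{19}
$$
On this interval $\mu\asymp1/m_*$, and $S=O(m_*)$. This proves the lower bound in part 2.

*Upper bounds.* For $p<1$, the upper bound in part 2 follows from $\alpha_{n,m}\le1$. Let $p\ge1$, and let $H$ be the profile of Proposition 1. Let $d_i$ be the distance from $i$ to the point opposite the midpoint of $\mathcal I$.

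Say that $v$ has *type* $(R,X)$ if $v\le1$ and
$$
v_i\le H(X-d_i)/H(R)\quad\text{for all }i.
$$
The largest state of type $(R_0,(n-m)/2+R_0)$ is admissible, and we take it as $v(0)$.

For $R\le R_1\le X\le n/2$, consider the upper barrier with initial radius $R_1$ and a fixed plateau of half-width $Y=X-R_1$. That is, we use $\rho=\max\{d_i-Y,0\}$ in (12). Since $d=1$, the proof of Proposition 1 applies unchanged at nodes with $\rho>r$, as long as $Y$ plus the current radius is at most $n/2$.

By (6), there is $C_1\ge1$ such that $H(z)\le C_1H(3z/8)$ for all $z\ge0$. By (13), the barrier with $M=C_1/H(R)$ dominates every state of type $(R,X)$.

Take $R_1=16R$ and run the barrier until $M=1/H(2R)$. Throughout this period, nodes with $\rho\le r$ have $z>2R$, and hence $w_i>1$. Lemma 3 therefore applies. The amplitude falls by a bounded factor and $1/\mu(R)=o(R)$, so by (10) the radius grows by at most $C/\mu(R)$. By (13), the resulting state has type $(2R,X')$, where
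$$
X\le X'\le X+C/\mu(R).
$$

Repeat this step until $n/64<R\le n/32$. The bounds on the increments grow geometrically, so at every stage
$$
(n-m)/2\le X\le(n-m)/2+C_2m_* .
$$
If $m\le2C_2m_*$, the claimed upper bound is trivial. Otherwise the requirement $X\le n/2$ holds throughout.

Finally take $R_1=X$, so that there is no plateau, and run the barrier to radius $n/2$. This gives
$$
\alpha_{n,m}^\gamma\le C_1\frac{H(n/2)}{H(n/64)}\exp\Big(-\chi_+\int_{(n-m)/2+C_2m_*}^{n/2}\mu\Big). \tag{20}
$$
The prefactor is bounded, which completes part 2.

In part 3, the integrals in (19) and (20) are both asymptotic to $-\log(1-\vartheta)\log n$. Letting $\varepsilon\to0$ proves the claim. ∎

**Remark 1.** For $p\ge1$ and $m/m_*\to\infty$, initial opinions of size $n^{-C}$ on the arc already force $\alpha\to0$.

To see this, shorten the arc if necessary so that $m\le m_*\log n$. All amplitudes in the upper-bound argument are then at least some $M_f\ge n^{-C}$, and the argument lasts at most time $nM_f^{-p}$. Let $\dot\varphi=C_3\varphi^{1+p}$ with $C_3$ large, and take $\varphi(0)=cM_fn^{-1/p}$ with $c$ small. Then $\varphi\le2\varphi(0)\le M_fH(0)$ throughout.

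Replace each barrier, and each bound defining a type, by its maximum with $\varphi$. Inner nodes and their neighbours are unaffected. At the other nodes, the estimate of $N_i$ used only a Lipschitz bound on $\log w$, and the maximum preserves this bound. Where $\varphi$ is active, the choice of $C_3$ gives the strict differential inequality. The comparison argument then applies with right derivatives.

## VI. Signed hypergraphs and the choice of interaction function

For $\sigma\in\{\pm1\}^n$, the tensor with entries $\sigma_{i_1}\cdots\sigma_{i_k}A_{i_1\cdots i_k}$ is structurally balanced with faction formation $\sigma$, in the sense of [2].

**Corollary 1.** *Let $k\ge4$ be even, and consider such a signing of a lattice hypergraph satisfying Assumption 1. Use the signed Laplacian of [2] and $f(x)=\operatorname{sgn}(x)|x|^\beta$ with $\beta>1/(k-1)$. Then Theorems 1 and 2 hold for the modulus of the bipartite consensus, with the conditions on the initial state imposed on $\sigma_ix_i(0)$.*

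*Proof.* Since $k$ is even and $f$ is odd, the gauge-transformed variables $\sigma_ix_i$ satisfy (1). ∎

For $\beta=1$, every order $k>2$ covered by the bipartite consensus result [2, Prop. 2] therefore lies in the superpolynomial regime.

**Corollary 2.** *Under Assumption 1 and for $\beta>1/(k-1)$, the following are equivalent: $1/\alpha_n$ is polynomially bounded; $T_n$ is polynomially bounded; $\beta<2/(k-2)$. For $d=1$, they are also equivalent to the statement that $\alpha_{n,m}\to1$ whenever $m=o(n)$.*

*Proof.* The first equivalences follow from Theorem 1. The last follows from Theorem 2, since $m_*=o(n)$ exactly when $p\ge1$. ∎

**Example 2.** On the tight cycle with $\beta=1$, let one half of the ring start at $1$, and let the initial opinions on the other half tend to $0$. The limiting consensus value is

- $1/2$ for $k=2$;
- bounded below by a positive constant for $k=3$;
- $n^{-(\log2)/2+o(1)}$ for $k=4$;
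- $\exp(-\Theta(n^{1/3}))$ for $k=6$.

For $k=6$, using $f(x)=x^{1/3}$ instead restores a constant lower bound.

## VII. Conclusions

On the lattice hypergraphs considered here, the analogy between higher-order Laplacian dynamics and graph consensus extends to polynomial estimates at order three and fails from order four on. In the worst case, the consensus value is then superpolynomially small and the consensus time is superpolynomially long. On a ring, a vanishing fraction of nearly neutral agents can erase the common opinion. Among the power interaction functions with $\beta>1/(k-1)$, exactly those with $\beta<2/(k-2)$ avoid these effects.

We have not determined the leading constant in the stretched-exponential regime. The threshold for neutral agents that are scattered rather than consecutive also remains open.
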